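\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\allowdisplaybreaks

\title{Minimax Regret of On-Policy Distillation:\\ The Roles of Teacher Count and Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

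\begin{document}
\maketitle

\begin{abstract}
In on-policy distillation (OPD) from several teachers, a student generates responses, reads the token log-probabilities of a hidden teacher, and tries to approach the geometric aggregate of all teachers in reverse Kullback--Leibler (KL) divergence. For $S$ contexts, $A$ tokens, horizon $H$ and log-ratio bound $B$, \citet{di} proved regret $\widetilde O(B^2H^2SA^H\log T)$ over $T$ rounds. We show that the coefficient of $\log T$ need not be exponential in the horizon. With $I$ teachers, our first algorithm has regret $O(B^2S\min\{IH^2,A^H\}\log T)$ plus a term that stays bounded as $T$ grows, and its expected regret is always $O(B^2SA^H\log T)$. With $m$ rollouts per round and any number of teachers, our second algorithm has expected regret $O(B^2S(H^2+A^H/m)\log T)$. We prove lower bounds for both settings. For $B\ge1$ and $T$ above a fixed polynomial in $BSA^H$, they determine the minimax regret up to universal constants, apart from a factor $\log(2+B)$ in the bounded term.
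\end{abstract}

\section{Introduction}
On-policy distillation trains a language model on its own samples, with a teacher scoring each generated token \citep{agarwal,gu}. It is also used to merge several specialized teachers into one student. \citet{di} gave a statistical model of this use. In each round a hidden teacher supplies a batch of contexts and scores the student's responses. The student is compared in reverse KL with the normalized geometric mean of the teachers. Their optimistic algorithm has regret $\widetilde O(B^2H^2SA^H\log T)$.

That bound comes without a lower bound, and two parameters of the model play no role in it. It is the same for three teachers as for a million, and it does not decrease when more rollouts are collected per round. The factor $SA^H$ looks unavoidable, since each teacher is an arbitrary table of that size. However, a teacher reports its log-probabilities exactly, so the only noise in the feedback is the identity of the teacher.

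We therefore ask: \emph{What is the optimal regret of on-policy distillation, and how does it depend on the number of teachers and the batch size?}

We answer this in the model of \citet{di}, with no further assumption for the upper bounds. Our contributions are as follows.
\begin{itemize}
\item For $I$ teachers, let $D_I:=(\sum_{h=1}^H\sqrt{\min\{I,A^h\}})^2\le\min\{IH^2,12A^H\}$. We give an algorithm with regret
\[
O\Big(B^2S\big[D_I\log T+A^H\min\{I+\log(2+B),\log T\}\big]\Big)
\]
in expectation, together with a high-probability version (Theorem~\ref{thm:few}). On every instance this removes the factor $H^2$ from the earlier bound. For fixed $I$, it reduces the coefficient of $\log T$ from exponential to quadratic in $H$.
\item For batch size $m$, we give an algorithm with expected regret $O(B^2S(H^2+A^H/m)\log T)$, although all rollouts in a batch share one teacher (Theorem~\ref{thm:batch}).
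\item We prove lower bounds that match the first result for $m=1$ and $I\ge3$, except for the $\log(2+B)$, and match the second for every $m$ when the number of teachers is unrestricted (Theorem~\ref{thm:lower}).
\end{itemize}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $v_+=\max\{v,0\}$. The probability simplex over a finite set $\mathcal S$ is $\Delta(\mathcal S)$, and $\langle\pi,G\rangle=\sum_y\pi(y)G(y)$. The symbols $O$, $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants, while $\widetilde O$ also hides logarithmic factors other than $\log T$.

\section{Related Work}
\paragraph{Theory of on-policy distillation.}
The closest work is \citet{di}, from which we take the protocol, the target, the regret and the boundedness assumption. We improve its on-policy guarantee and do not revisit its off-policy one. \citet{liu} obtain minimax rates for reverse-KL distillation of a single teacher into a finite, possibly misspecified policy class. They also separate full-distribution feedback from sampled-action feedback. \citet{sriraman} separate offline from on-policy imitation of a noisy expert. Neither studies regret against an aggregate of hidden teachers.

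\paragraph{KL-regularized bandits.}
\citet{zhao} prove logarithmic regret in terms of the eluder dimension and the size of a class of mean rewards. \citet{greedy} remove the eluder dimension at a cost exponential in the inverse temperature $\eta$. Bounds of this type do not benefit from a small $I$, because even with one teacher the possible mean scores form a family of dimension $S(A^H-1)$. For $K$ arms, \citet{ji} prove regret $\widetilde O(\eta K\log^2T)$ and a lower bound with a single logarithm, and they leave the gap open. The bound of \citet{wangzhang} also has two logarithms. Proposition~\ref{prop:mab} removes the extra one in expectation. The idea of obtaining a $\log T$ lower bound from one prior that is hard at every scale appears in \citet{ji}.

\paragraph{Relevant online learning theory.}
Our tools have earlier sources. The asymmetric loss $\phi$ below is the LINEX loss \citep{zellner}. A bonus of order $1/n$ inside a Gibbs policy is used in K-learning \citep{odonoghue}. Exponential weights for the square loss are classical \citep{cbl}, and we turn their regret into an estimation bound in the manner of \citet{foster}. Online aggregation of distribution functions and quantiles is studied by \citet{vyugin} and \citet{berrisch}. \citet{gupta} consider arms driven by one latent variable through known reward functions, whereas our teachers are unknown. Our second algorithm combines importance weighting \citep{auer} with the $1/t$ step size for strongly convex losses \citep{hazan}, where curvature is measured relative to entropy \citep{lu}. A gain of $1/m$ from $m$ observations per round is known for unregularized problems \citep{seldin}.

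\section{Preliminaries}
There are $S$ contexts $x\in\cX$ and $A\ge2$ tokens $a\in\cA$. A response is $y=(a_1,\dots,a_H)\in\cA^H$, and $y_{\le h}$ is its prefix of length $h$. The teachers form a finite set $\cI$ with $|\cI|\le I$, where $I=\infty$ means that no bound is imposed. Teacher $i$ has a context distribution $\rho_i$ and an autoregressive policy $p_i$, both unknown.

In round $t$ the student commits to a policy $\pi_t$ based on the history $\cF_t$ of earlier rounds. We write $\EE_t=\EE[\,\cdot\mid\cF_t]$. A fresh index $i_t$ is drawn uniformly from $\cI$ and is not revealed. Then, independently for $j\in[m]$, a context $x_{t,j}\sim\rho_{i_t}$ and a response $y_{t,j}\sim\pi_t(\cdot|x_{t,j})$ are drawn. The student sees them, together with the log-probability that $p_{i_t}$ gives to each generated token.

\begin{assumption}[\citealp{di}]\label{ass}
The student knows $B>0$ and a full-support policy $\piref$ such that, for every teacher $i$, context $x$ and nonempty prefix $z=(u,a)$, the score
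\[
r_i(x,z):=\log\frac{p_i(a|x,u)}{\piref(a|x,u)}
\]
lies in $[-B,B]$.
\end{assumption}
The feedback is thus equivalent to the scores $r_{t,j,h}:=r_{i_t}(x_{t,j},y_{t,j,\le h})$. Let $\bar\rho:=|\cI|^{-1}\sum_i\rho_i$, and ignore contexts with $\bar\rho(x)=0$. Define
\[
w_i(x):=\frac{\rho_i(x)}{\sum_k\rho_k(x)},\qquad \mu(x,z):=\sum_iw_i(x)r_i(x,z).
\]
Any score function $f$ induces a policy
\[
\pi_f(y|x)\propto\piref(y|x)\exp\Big(\sum_{h=1}^Hf(x,y_{\le h})\Big).
\]
The target is $\pi^*:=\pi_\mu$, so that $\pi^*(y|x)\propto\prod_ip_i(y|x)^{w_i(x)}$. \citet{di} show that it minimizes the average reverse KL to the teachers.

\paragraph{Regret.} Performance is measured by
\[
\Reg(T):=\sum_{t=1}^T\EE_{x\sim\bar\rho}\,\KL\big(\pi_t(\cdot|x)\,\|\,\pi^*(\cdot|x)\big).
\]
For fixed $S,A,H,B$, the minimax regret $\mathfrak R_T(I,m)$ is the infimum over students of the supremum of $\EE[\Reg(T)]$. The supremum is over all reference policies and all instances with at most $I$ teachers that satisfy Assumption~\ref{ass}.

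\section{Few Teachers \& Threshold Regression}\label{sec:few}
This section shows how to profit from a small number of teachers. We first reduce distillation to prediction along the student's own responses, and then build a suitable predictor. Let $\phi(v):=e^{-v}-1+v$, which is convex and nonnegative.

\begin{lemma}\label{lem:reduce}
Let $\lambda_1,\dots,\lambda_H>0$ sum to one. For every score function $f$ and context $x$,
\[
\KL\big(\pi_f(\cdot|x)\,\|\,\pi^*(\cdot|x)\big)\le\EE_{y\sim\pi_f(\cdot|x)}\sum_{h=1}^H\lambda_h\,\phi\Big(\frac{(f-\mu)(x,y_{\le h})}{\lambda_h}\Big).
\]
\end{lemma}

\begin{remark}
The identity behind this lemma is used by \citet{di} for scores with $f\ge\mu$. Since $\phi(v)\le v^2$ for $v\ge-3/2$, exact optimism is more than is needed. It suffices that $f$ rarely falls more than $3\lambda_h/2$ below $\mu$. Enforcing this weaker property has a cost that is bounded in $T$, and it leaves us free to choose the estimator.
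\end{remark}

\subsection{Algorithm Design}
The algorithm uses only the first rollout of each batch. Denote it by $(x_t,y_t)$, and put $z_{t,h}:=y_{t,\le h}$ and $r_{t,h}:=r_{t,1,h}$. For a threshold $s\in[-B,B]$, let
\begin{equation}\label{eq:layer}
P^s(x,z):=\sum_iw_i(x)\ind\big(r_i(x,z)>s\big),\qquad\text{so that}\qquad\mu(x,z)=-B+\int_{-B}^BP^s(x,z)\,ds.
\end{equation}
At a fixed context and threshold, every value of $P^s$ is a subset sum of the same $I$ weights. The function $P^s(x,\cdot)$ is therefore described by $I$ real numbers and $I$ bits per prefix. Only the real numbers contribute to the coefficient of $\log T$.

We express this through a finitely supported prior $\nu_h$ on functions $\psi:\cA^h\to[0,1]$. Let $\mathcal V:=\{0,1/T,\dots,1\}$ and $J_h:=\lfloor\min\{A^h,\log(T+1)\}\rfloor$. To sample $\psi\sim\nu_h$, draw $J$ uniformly from $\{0,\dots,J_h\}$ and proceed as follows.
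\begin{itemize}
\item If $J=0$, draw the values $\psi(z)$ independently and uniformly from $\mathcal V$.
\item If $J\ge1$, draw $v_1,\dots,v_J\in\mathcal V$ and $E_1,\dots,E_J\subseteq\cA^h$ independently and uniformly, and set $\psi(z)=\min\{1,\sum_jv_j\ind(z\in E_j)\}$.
\end{itemize}
We run exponential weights separately for each context, level and threshold. For $z\in\cA^h$,
\begin{align}
\nu^{s,x}_{t,h}(\psi)&\propto\nu_h(\psi)\exp\Big(-\frac12\sum_{\tau<t:\,x_\tau=x}\big(\psi(z_{\tau,h})-\ind(r_{\tau,h}>s)\big)^2\Big),\notag\\
\hat P^s_t(x,z)&:=\sum_\psi\nu^{s,x}_{t,h}(\psi)\psi(z),\qquad\bar f_t(x,z):=-B+\int_{-B}^B\hat P_t^s(x,z)\,ds.\label{eq:fbar}
\end{align}

We then protect $\bar f_t$ against large underestimates. Let $N_t(x,z)$ count the rounds $\tau<t$ with $(x_\tau,z_{\tau,h})=(x,z)$, and let $\bar r_t(x,z)$ be the average of $r_{\tau,h}$ over these rounds. Set $\hat f_t(x,z):=B$ if $N_t(x,z)=0$. Otherwise, for a parameter $\kappa\ge1$, set
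\begin{equation}\label{eq:floor}
\hat f_t(x,z):=\min\Big\{B,\ \max\Big\{\bar f_t(x,z),\ \bar r_t(x,z)+\frac{\kappa B^2}{\lambda_hN_t(x,z)}-\lambda_h\Big\}\Big\}.
\end{equation}
We call the second argument of the maximum the \emph{floor}. It tends to $\mu(x,z)-\lambda_h$ as visits accumulate, so it eventually stops affecting an accurate estimate. Finally, with $d_h:=\min\{I,A^h\}$, we choose
\begin{equation}\label{eq:lambda}
\lambda_h:=\frac{\sqrt{d_h}}{2\sum_{k=1}^H\sqrt{d_k}}+\frac{A^{h/2}}{2\sum_{k=1}^HA^{k/2}}.
\end{equation}

\begin{algorithm}[H]
\caption{Threshold Regression with a Floor}\label{alg:few}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\piref$, $B$, $T$, $\kappa$, and weights $\lambda_1,\dots,\lambda_H$.
\FOR{$t=1,\dots,T$}
\STATE Compute $\bar f_t$ by \eqref{eq:fbar} and $\hat f_t$ by \eqref{eq:floor}.
\STATE Play $\pi_t=\pi_{\hat f_t}$, and record the first rollout and its scores.
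\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
Recall that $D_I=(\sum_h\sqrt{d_h})^2$.

\begin{theorem}\label{thm:few}
Let $T\ge2$, $m\ge1$, $\delta\in(0,1]$ and $\kappa=1+2\log(1/\delta)$. Under Assumption~\ref{ass}, Algorithm~\ref{alg:few} with the weights \eqref{eq:lambda} satisfies
\[
\Reg(T)\lesssim B^2S\Big[D_I\log T+A^H\min\{I,\log T\}+A^H\log\big(2+\min\{B,T\}\big)\log\frac e\delta\Big],
\]
both in expectation and with probability at least $1-\delta$. If the first summand in \eqref{eq:lambda} is replaced by $1/(2H)$, the algorithm needs no knowledge of $I$, and the bound holds with $\min\{IH^2,A^H\}$ in place of $D_I$.
\end{theorem}

The right-hand side is always $O(B^2SA^H\log T\log(e/\delta))$, which saves a factor $H^2$ over \citet{di} for any number of teachers. For finite $I$, the last two terms are bounded uniformly in $T$. Taking $\delta=1$ gives the expected regret stated in the introduction. The proof is in Appendix~\ref{app:few}.

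The result is statistical. Given $J$ and $v_1,\dots,v_J$, the weights in \eqref{eq:fbar} factor over prefixes, and they are piecewise constant in $s$. Even so, a direct implementation takes time $\mathrm{poly}(SA^H)\,T^{O(\log T)}$.

Lemma~\ref{lem:reduce} also removes the second logarithm from the bandit bound of \citet{ji}, in expectation.

\begin{proposition}\label{prop:mab}
Consider $K$ arms with i.i.d.\ reward streams, means $r(a)\in[0,1]$ and $1$-sub-Gaussian noise. Measure regret by the objective $\langle\pi,r\rangle-\eta^{-1}\KL(\pi\|\piref)$. Let $\hat r_t(a)=1$ for an unplayed arm, and let $\hat r_t(a)$ be the empirical mean plus $\eta/(2n)$ after $n\ge1$ plays. Then $\pi_t\propto\piref\,e^{\eta\hat r_t}$ has expected regret at most $\eta K(2+\log T)/2$.
\end{proposition}

\section{Large Batches \& Mirror Descent}\label{sec:batch}
We now use the whole batch and allow any number of teachers. Repeated visits to a prefix within one round return the same score, so extra rollouts help mainly at rarely visited prefixes. Importance weighting captures this effect.

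\subsection{Algorithm Design}
Let $\omega_t(x):=m^{-1}\sum_j\ind(x_{t,j}=x)$ and $\Lambda_t(x):=1+\sum_{\tau\le t}\omega_\tau(x)$. For $z\in\cA^h$, write $\pi_t(z|x)$ for the probability of the prefix $z$, and define
\begin{align}
\hat\ell_t(x,z)&:=\frac1{m\,\pi_t(z|x)}\sum_{j=1}^m\ind(x_{t,j}=x,\ y_{t,j,\le h}=z)\,(B-r_{t,j,h}),\notag\\
G_t(x,y)&:=\sum_{h=1}^H\hat\ell_t(x,y_{\le h})+\omega_t(x)\Big[\log\frac{\pi_t(y|x)}{\piref(y|x)}+2BH\Big].\label{eq:grad}
\end{align}
We keep the policy in the convex set
\[
\Pi_x:=\big\{\pi\in\Delta(\cA^H):\ e^{-2BH}\le\pi(y)/\piref(y|x)\le e^{2BH}\text{ for all }y\big\}.
\]
This set contains $\pi^*(\cdot|x)$ because $|\mu|\le B$, and the restriction ensures $G_t\ge0$.

\begin{algorithm}[H]
\caption{Batched Mirror Descent for Reverse KL}\label{alg:batch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\piref$ and $B$. Set $\pi_1=\piref$.
\FOR{$t=1,2,\dots$}
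\STATE Play $\pi_t$, observe the batch, and compute $G_t$ by \eqref{eq:grad}.
\STATE For each $x$, let $\pi_{t+1}(\cdot|x)$ minimize $\langle\pi,G_t(x,\cdot)\rangle+\Lambda_t(x)\KL(\pi\|\pi_t(\cdot|x))$ over $\pi\in\Pi_x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
\begin{theorem}\label{thm:batch}
Under Assumption~\ref{ass}, for all $T,m\ge1$ and any number of teachers, Algorithm~\ref{alg:batch} satisfies
\[
\EE[\Reg(T)]\le43B^2S\Big(H^2+\frac{A^H}m\Big)\Big(1+\log\Big(1+\frac TS\Big)\Big).
\]
\end{theorem}
The product $H^2A^H$ in the earlier bound becomes a sum, and its exponential part is divided by the batch size. The proof is in Appendix~\ref{app:batch}.

\section{Lower Bounds \& Minimax Rates}\label{sec:lower}
Bandit lower bounds do not transfer directly to this model. Each teacher must be a normalized policy, and all noise must come from a uniform draw among at most $I$ teachers. The instances in Appendix~\ref{app:lower} respect both constraints.

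\begin{theorem}\label{thm:lower}
Let $S\ge2$, $B\ge1$, $A^H\ge4$ and $T\ge(BSA^H)^{12}$. For all $I\ge3$ and $m\ge1$,
\begin{align}
\mathfrak R_T(I,1)&\gtrsim B^2S\big[D_I\log T+A^H\min\{I,\log T\}\big],\label{eq:lowI}\\
\mathfrak R_T(\infty,m)&\gtrsim B^2S\big(H^2+A^H/m\big)\log T.\label{eq:lowm}
\end{align}
\end{theorem}

We have not optimized the exponent $12$. Comparing with Theorems~\ref{thm:few} and~\ref{thm:batch} gives the following.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower}, \eqref{eq:lowm} holds with $\asymp$ for every $m$, and \eqref{eq:lowI} holds with $\asymp$ whenever $I\ge\max\{3,\log(2+B)\}$. For every $I\ge3$, the lower and upper limits of $\mathfrak R_T(I,1)/\log T$ as $T\to\infty$ are both of order $B^2SD_I$.
\end{corollary}

\begin{remark}
The two terms in \eqref{eq:lowI} come from different tasks. Learning what each teacher says at each prefix costs $B^2SA^H\min\{I,\log T\}$. This exponential cost cannot be avoided, but it stops growing once $\log T$ reaches $I$. Learning the weights $w_i(x)$ costs $B^2SD_I\log T$ and continues forever. By \eqref{eq:lowm}, larger batches reduce the worst-case regret proportionally up to $m\asymp A^H/H^2$, and by at most a constant factor after that.
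\end{remark}

\section{Conclusion}
We determined the order of the minimax regret of tabular on-policy distillation in two settings: one rollout per round with a bounded number of teachers, and arbitrary batches with an unrestricted number. A factor $\log(2+B)$ remains in the bounded term of the first setting. We have not settled the joint dependence on finite $I$ and $m>1$, or the optimal rates for $B<1$ and for short training runs. It is also open whether Theorem~\ref{thm:few} can be attained in time polynomial in $T$ and $SA^H$.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI model.

\appendix
\section{Proof of Theorem~\ref{thm:few}}\label{app:few}
Given $\cF_t$ and $(x_t,y_t)$, the index $i_t$ has law $w(x_t)$, because the policy that generates $y_t$ does not depend on $i_t$. The scores recorded at successive visits to a fixed pair $(x,z)$ can therefore be viewed as the start of an infinite i.i.d.\ sequence in $[-B,B]$ with mean $\mu(x,z)$. We use no independence between different pairs. Let $\bar r^{(n)}(x,z)$ be the average of the first $n$ terms. For $z\in\cA^h$ and $n\ge1$, define
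\begin{align*}
W_n(x,z)&:=\frac{|\bar r^{(n)}(x,z)-\mu(x,z)|}{\lambda_h}-\frac{\kappa B^2}{\lambda_h^2n}-\frac12,\\
R_n(x,z)&:=e^{W_n(x,z)}\ind\big(W_n(x,z)>0\big),\qquad
c_{h,n}:=\min\Big\{1,\frac\kappa n\Big\}\ind\Big(n<\frac{4\kappa B^2}{\lambda_h^2}\Big),
\end{align*}
and set $R_0:=0$ and $c_{h,0}:=1$. The next two lemmas control the floor and the regression. They are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:floor}
For every $t$, $x$ and $z\in\cA^h$, with $n=N_t(x,z)$ and the arguments $(x,z)$ suppressed,
\[
\lambda_h\phi\Big(\frac{\hat f_t-\mu}{\lambda_h}\Big)\le\frac{(\bar f_t-\mu)^2}{\lambda_h}+\frac{2B^2c_{h,n}}{\lambda_h}+5\lambda_hR_n.
\]
Moreover, $\sum_{n\ge1}\EE R_n\le16e^{-\kappa/2}B^2/\lambda_h^2$.
\end{lemma}

\begin{lemma}\label{lem:regress}
Let $\Gamma_h:=d_h\log(T+1)+A^h\big(2+\min\{I,\log(T+1)\}\big)$ and
\[
Q_{x,h}:=\sum_{t=1}^T\EE_t\big[\ind(x_t=x)(\bar f_t-\mu)^2(x,z_{t,h})\big].
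\]
Then $\EE\exp\big(Q_{x,h}/(12B^2)\big)\le e^{2\Gamma_h}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
\textbf{Decomposition.} Given $\cF_t$, the pair $(x_t,y_t)$ has law $\bar\rho(x)\pi_t(y|x)$. Lemmas~\ref{lem:reduce} and~\ref{lem:floor} give
\begin{equation}\label{eq:decomp}
\Reg(T)\le\sum_{x,h}\Big[\frac{Q_{x,h}+2B^2Z_{x,h}}{\lambda_h}+5\lambda_hU_{x,h}\Big],
\end{equation}
where, writing $n_t=N_t(x,z_{t,h})$,
\[
Z_{x,h}:=\sum_t\EE_t\big[\ind(x_t=x)c_{h,n_t}\big],\qquad U_{x,h}:=\sum_t\EE_t\big[\ind(x_t=x)R_{n_t}(x,z_{t,h})\big].
\]
Each pair $(x,z)$ is visited at most once with a given count. Hence
\begin{equation}\label{eq:U}
\EE U_{x,h}\le\sum_{z\in\cA^h}\sum_{n\ge1}\EE R_n(x,z)\le16e^{-\kappa/2}A^hB^2/\lambda_h^2.
\end{equation}
Let $\zeta_h:=\min\{\log(T+1),\log(1+4B^2/\lambda_h^2)\}$. Then
\[
\sum_{n=0}^{T-1}c_{h,n}\le1+\int_0^{\min\{T,\,4\kappa B^2/\lambda_h^2\}}\min\{1,\kappa/v\}\,dv\le\kappa(2+\zeta_h).
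\]
So the variables $Y_t=\ind(x_t=x)c_{h,n_t}\in[0,1]$ sum to at most $\kappa A^h(2+\zeta_h)$. Since $e^{-Y_t}\le1-Y_t/2$, Lemma~\ref{lem:super} yields
\begin{equation}\label{eq:Z}
\EE\exp(Z_{x,h}/2)\le\exp\big(\kappa A^h(2+\zeta_h)\big).
\end{equation}

\textbf{Expectation and tail.} If $\EE e^V\le e^c$, then $\EE(V-c-\kappa)_+\le e^{-\kappa}$, because $v_+\le e^v$. Applying this to Lemma~\ref{lem:regress} and to \eqref{eq:Z} gives
\[
\EE\Big(Q_{x,h}+2B^2Z_{x,h}-B^2\big[24\Gamma_h+4\kappa A^h(2+\zeta_h)+16\kappa\big]\Big)_+\le16B^2e^{-\kappa}.
\]
Define
\[
\mathcal B:=24B^2S\sum_{h=1}^H\frac{\Gamma_h+\kappa A^h(1+\zeta_h)}{\lambda_h}.
\]
Together with \eqref{eq:decomp} and \eqref{eq:U}, we obtain
\[
\EE\big(\Reg(T)-\mathcal B\big)_+\le96e^{-\kappa/2}B^2S\sum_hA^h/\lambda_h\le4\delta\mathcal B.
\]
Thus $\EE[\Reg(T)]\le5\mathcal B$, and Markov's inequality gives $\PP(\Reg(T)>5\mathcal B)\le\delta$.

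\textbf{Summing over levels.} Since $\sum_{k=1}^HA^{k/2}\le3.5A^{H/2}$, the second summand of \eqref{eq:lambda} gives $\lambda_h\ge A^{-(H-h)/2}/7$. Therefore
\[
\frac{A^h}{\lambda_h}\le7A^HA^{-(H-h)/2},\qquad1+\zeta_h\lesssim\log(2+\min\{B,T\})+(H-h)\log A.
\]
The series $\sum_{k\ge0}A^{-k/2}(1+k\log A)$ is bounded uniformly over $A\ge2$. It follows that
\[
\sum_h\frac{A^h}{\lambda_h}\le25A^H,\qquad\sum_h\frac{A^h(1+\zeta_h)}{\lambda_h}\lesssim A^H\log(2+\min\{B,T\}).
\]
The first summand of \eqref{eq:lambda} gives $\sum_hd_h/\lambda_h\le2D_I$. If it is replaced by $1/(2H)$, we get $\sum_hd_h/\lambda_h\le\min\{2IH^2,25A^H\}$ instead. Substituting these estimates into $\mathcal B$ proves both claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:batch}}\label{app:batch}
\begin{proof}
Fix a context $x$ and drop it from the notation. Let $K_t:=\KL(\pi^*\|\pi_t)$.

\textbf{One step.} Since $\pi^*\in\Pi_x$, the first-order optimality condition for $\pi_{t+1}$ gives
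\[
\langle\pi_{t+1}-\pi^*,G_t\rangle\le\Lambda_t\big[K_t-K_{t+1}-\KL(\pi_{t+1}\|\pi_t)\big].
\]
By the Gibbs variational principle, $\log v\le v-1$, and $e^{-v}\le1-v+v^2/2$ for $v\ge0$,
\[
\langle\pi_t-\pi_{t+1},G_t\rangle-\Lambda_t\KL(\pi_{t+1}\|\pi_t)\le\langle\pi_t,G_t\rangle+\Lambda_t\log\langle\pi_t,e^{-G_t/\Lambda_t}\rangle\le\frac{\langle\pi_t,G_t^2\rangle}{2\Lambda_t}.
\]
Add these inequalities and sum over $t$, using $\Lambda_t-\Lambda_{t-1}=\omega_t$ and $\Lambda_0=1$. This gives
\begin{equation}\label{eq:omd}
\sum_{t=1}^T\big[\langle\pi_t-\pi^*,G_t\rangle-\omega_tK_t\big]\le K_1+\sum_{t=1}^T\frac{\langle\pi_t,G_t^2\rangle}{2\Lambda_t}.
\end{equation}

\textbf{First moment.} We have $\EE_t\omega_t=\bar\rho(x)$ and $\EE_t\hat\ell_t(z)=\bar\rho(x)(B-\mu(z))$. So $\EE_tG_t(y)$ equals $\bar\rho(x)\log(\pi_t(y)/\pi^*(y))$ plus a term that does not depend on $y$. Since $\langle\pi_t-\pi^*,\log(\pi_t/\pi^*)\rangle=\KL(\pi_t\|\pi^*)+K_t$, the $t$-th summand on the left of \eqref{eq:omd} has conditional mean $\bar\rho(x)\KL(\pi_t\|\pi^*)$.

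\textbf{Second moment.} Let $\EE'$ denote expectation given $\cF_t$, $i_t$ and the $m$ contexts of round $t$. These determine $\omega_t$ and $\Lambda_t$. The number of rollouts that reach $(x,z)$ is then binomial with parameters $m\omega_t$ and $\pi_t(z)$. As $0\le B-r_i\le2B$ and $\omega_t\le1$,
\[
\EE'\sum_{z\in\cA^h}\pi_t(z)\hat\ell_t(z)^2\le4B^2\sum_{z\in\cA^h}\frac{m\omega_t\pi_t(z)+m^2\omega_t^2\pi_t(z)^2}{m^2\pi_t(z)}\le4B^2\omega_t\Big(\frac{A^h}m+1\Big).
\]
The last term of \eqref{eq:grad} lies in $[0,4BH\omega_t]$. Minkowski's inequality therefore gives
\[
\sqrt{\EE'\langle\pi_t,G_t^2\rangle}\le B\sqrt{\omega_t}\Big[2\sum_{h=1}^H\big(\sqrt{A^h/m}+1\big)+4H\Big]\le B\sqrt{\omega_t}\big[7\sqrt{A^H/m}+6H\big].
\]
By Cauchy--Schwarz, $\EE'\langle\pi_t,G_t^2\rangle\le85B^2\omega_t(H^2+A^H/m)$.

\textbf{Summation.} We have $\sum_t\omega_t/\Lambda_t\le\log\Lambda_T$. With $V(y)=\sum_h\mu(y_{\le h})\in[-BH,BH]$, Lemma~\ref{lem:hoeffding} gives $K_1=\EE_{\pi^*}V+\log\EE_{\pi^*}e^{-V}\le B^2H^2/2$. Taking expectations in \eqref{eq:omd} and summing over contexts,
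\[
\EE[\Reg(T)]\le\frac{SB^2H^2}2+\frac{85}2B^2\Big(H^2+\frac{A^H}m\Big)\,\EE\sum_x\log\Lambda_T(x).
\]
Since $\sum_x\Lambda_T(x)=S+T$, concavity bounds the last sum by $S\log(1+T/S)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first construct teachers whose feedback on a response reveals a single sign. We then apply one estimation bound to four families of such teachers.

\paragraph{Sign teachers.}
Fix $h_0\in[H]$ with $A^{h_0}\ge4$, and let $L:=H-h_0+1$ and $\gamma:=B/2$. Partition $\cA$ into $\lfloor A/2\rfloor$ blocks of size two or three. Choose $\chi:\cA\to\{\pm1\}$ taking both values in every block. Let $q\in\Delta(\cA)$ have full support and make the pair (block of $a$, $\chi(a)$) uniform. The reference policy draws tokens independently, uniformly before position $h_0$ and from $q$ at positions $h\ge h_0$.

The \emph{cell} of a response consists of its first $h_0-1$ tokens and the block of $a_{h_0}$. There are $N:=A^{h_0-1}\lfloor A/2\rfloor\ge A^{h_0}/3$ cells, all of equal reference probability. In particular $N\ge2$ and $\lfloor N/2\rfloor\ge A^{h_0}/9$. For an integer $1\le d\le N/2$, form disjoint groups $1,\dots,d$ of $\lfloor N/(2d)\rfloor$ cells each, and put the remaining cells in group $0$. The reference probabilities of the groups satisfy
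\begin{equation}\label{eq:mass}
\piref(\text{group }0)\ge\frac12,\qquad\piref(\text{group }g)\ge\frac1{4d}\quad(g\in[d]).
\end{equation}
Write $g(\cdot)$ for the group of a prefix of length at least $h_0$.

A sign vector $\sigma\in\{\pm1\}^{\{0,\dots,d\}}$ defines a teacher policy at one context. It agrees with $\piref$ before position $h_0$, and from that position on it is
\[
p_\sigma(a|u)=q(a)\exp\big(\gamma\sigma_{g(u,a)}\chi(a)\big)/\cosh\gamma.
\]
This is normalized, because within a block the group is constant and $\chi$ is symmetric under $q$. Its scores are at most $\gamma+\log\cosh\gamma\le B$ in absolute value, so Assumption~\ref{ass} holds. Its feedback on $y$ is determined by $y$ and $\sigma_{g(y)}$. If $\sigma_g$ has mean $\theta_g$ under the teacher weights, the target at this context is
\begin{equation}\label{eq:expfam}
\pi^\theta(y)=\piref(y)\exp\Big(\gamma\theta_{g(y)}\sum_{h\ge h_0}\chi(a_h)-\Phi(\theta)\Big),
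\end{equation}
where $\Phi(\theta)$ is the log-normalizer.

\paragraph{Hard families.}
Let $\varepsilon:=1/(8\lceil B\rceil Ld)$. Given $S'$ \emph{active} contexts and an integer $K\ge1$, we index instances by digits $b_{x,g,k}\in\{\pm1\}$, with $x$ active, $g\in[d]$ and $k\in[K]$. Set
\begin{equation}\label{eq:digits}
\theta_{x,g}:=\frac12+\varepsilon\sum_{k=1}^K2^{-k}b_{x,g,k}.
\end{equation}
Call such a family \emph{$(p,M)$-hard} if it has the following two properties.
\begin{itemize}
\item Each active $x$ has $\bar\rho(x)=p$ and target $\pi^{\theta_x}$, where $\theta_{x,0}\in[\frac12-\varepsilon,\frac12+\varepsilon]$ does not depend on $b$.
\item The observations of a round can be simulated without knowing $b$, by requesting fresh independent signs with means $\theta_{x,g}$, $g\in[d]$, at coordinates that the simulator chooses. The expected number of requests per round is at most $M$.
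\end{itemize}

\begin{lemma}\label{lem:hard}
Under the conditions of Theorem~\ref{thm:lower}, consider a $(p,M)$-hard family with $1\le S'd/M\le SA^{2H}$. For every student, some instance in the family has
\[
\EE[\Reg(T)]\gtrsim\frac{pS'}M\,B^2S'dL^2\min\{K,\log T\}.
\]
\end{lemma}
The lemma is proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of \eqref{eq:lowI}]
For $I\ge A^H$ we have $D_I=D_{A^H}\ge A^H$, so the claimed bound has the same order as at $I=A^H$. We may thus assume $3\le I\le A^H$.

Reserve a context $x_0$ at which all teachers equal $\piref$, and make the other $S'=S-1$ contexts active. Any weights $w(x)\in\Delta([J])$ on $J\le I$ teachers can be realized at the active contexts: set $\rho_i(x)=w_i(x)/S$ there, and put the remaining mass of $\rho_i$ on $x_0$. Then $\bar\rho(x)=p:=1/(JS)$ at each active context, whatever the weights. For $m=1$, a round is simulated by drawing $x\sim\bar\rho$ and $y\sim\pi_t(\cdot|x)$ and, if $x$ is active, one sign with mean $\theta_{x,g(y)}$. So we can take $M=pS'$, and $S'd/M=dJS\in[1,SA^{2H}]$.

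\textbf{Family 1: unknown teachers.} Take $h_0=H$, $d=\lfloor N/2\rfloor\ge A^H/9$, $K=I-2$ and $J=I$. At an active $x$, teacher $k\in[K]$ has weight $\varepsilon2^{-k}$, with $\sigma_0=1$ and $\sigma_g=b_{x,g,k}$ for $g\in[d]$. The last two teachers have all signs $+1$ and all signs $-1$, respectively. They share the remaining weight, which is at least $7/8$, in such a way that the first has $1/2$ more than the second. The sign means are \eqref{eq:digits}, and $\theta_{x,0}=\frac12+\varepsilon(1-2^{-K})$. Lemma~\ref{lem:hard} gives
\[
\mathfrak R_T(I,1)\gtrsim B^2SA^H\min\{I,\log T\}.
\]

\textbf{Family 2: unknown weights.} Let $h_0$ be the least level with $A^{h_0}\ge\max\{I,4\}$. Take $d=\min\{I-2,\lfloor N/2\rfloor\}\ge I/9$, $K=T$ and $J=d+2$. Teacher $g\in[d]$ has sign $+1$ on group $g$ only, and weight $(\theta_{x,g}-\frac12+\varepsilon)/2\in[0,\varepsilon]$. A teacher with all signs $+1$ has weight $\frac34-\frac\varepsilon2$. A teacher with all signs $-1$ takes the rest, which is positive because $d\varepsilon\le1/8$. The sign means are again \eqref{eq:digits}, and $\theta_{x,0}=\frac12-\varepsilon$. Since $A^{h_0-1}\le I$,
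\[
\sqrt{D_I}\le\sum_{h<h_0}A^{h/2}+L\sqrt I\le(3.5+L)\sqrt I\le5L\sqrt I.
\]
Hence $dL^2\ge D_I/225$, and Lemma~\ref{lem:hard} gives $\mathfrak R_T(I,1)\gtrsim B^2SD_I\log T$. Averaging the two bounds proves \eqref{eq:lowI}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lowm}]
Make all $S$ contexts active, and take $K=T$ and $\theta_{x,0}=1/2$. Consider a random array $(\sigma_{x,g})$ of independent signs with means $\theta_{x,g}$. Its probabilities are rational, so it is a uniform draw from a finite list of arrays with repetitions. Use this list as the set of teacher policies.

\textbf{Family 3: shared contexts.} Let every $\rho_i$ be uniform, and take $h_0=H$ and $d=\lfloor N/2\rfloor\ge A^H/9$. A round is simulated by drawing the $m$ rollouts and then one sign for each distinct pair $(x,g)$ that they reach. The family is $(1/S,m)$-hard. For $m\le d$, Lemma~\ref{lem:hard} gives $\mathfrak R_T(\infty,m)\gtrsim B^2S(A^H/m)\log T$.

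\textbf{Family 4: one context per teacher.} Take one copy of the list for each context $x$, and give the teachers in that copy the point mass at $x$ as their context distribution. Let $d=1$, and let $h_0\le2$ be the least level with $A^{h_0}\ge4$, so that $L\ge H/2$. All rollouts of a round share one uniformly distributed context $x$, and their feedback depends only on $\sigma_{x,0}$ and $\sigma_{x,1}$. The first of these has a known law, so the family is $(1/S,1)$-hard for every $m$. Lemma~\ref{lem:hard} gives $\mathfrak R_T(\infty,m)\gtrsim B^2SH^2\log T$.

If $m$ exceeds the value of $d$ in Family 3, then $A^H/m\le9H^2$ and Family 4 alone suffices. Otherwise we average the two bounds.
\end{proof}

\section{Proofs of the Lemmas and of Proposition~\ref{prop:mab}}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:reduce}}
\begin{proof}
Fix $x$ and let $V(y)=\sum_h(f-\mu)(x,y_{\le h})$. Then $\pi^*=\pi_fe^{-V}/\EE_{\pi_f}e^{-V}$. Using $\log v\le v-1$,
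\[
\KL(\pi_f\|\pi^*)=\EE_{\pi_f}V+\log\EE_{\pi_f}e^{-V}\le\EE_{\pi_f}\phi(V).
\]
Now $V(y)$ is the $\lambda$-weighted average of the numbers $(f-\mu)(x,y_{\le h})/\lambda_h$, and $\phi$ is convex. Jensen's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:floor}}
\begin{proof}
Write $\lambda=\lambda_h$, $\hat v=(\hat f_t-\mu)/\lambda$ and $\bar v=(\bar f_t-\mu)/\lambda$. Since $\bar f_t\le B$, we have $\bar v\le\hat v\le2B/\lambda$. We use three elementary bounds: $\phi(v)\le e^{-v}$ for $v\le0$, $\phi(v)\le v^2$ for $v\ge-3/2$, and $\phi(v)\le\min\{v,v^2/2\}$ for $v\ge0$.

If $n=0$, then $\hat v\ge0$ and $\phi(\hat v)\le2B^2/\lambda^2$, as required. For $n\ge1$, put $\sigma_n^2=B^2/(\lambda^2n)$ and $X_n=(\bar r^{(n)}-\mu)/\lambda$. The rescaled error of the floor is $F=X_n+\kappa\sigma_n^2-1$. By the definition of $W_n$,
\[
-W_n-\tfrac32\le F\le W_n+2\kappa\sigma_n^2-\tfrac12.
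\]
There are three cases.
\begin{itemize}
\item Suppose $\hat v<-3/2$. Then $\hat f_t<\mu\le B$, so the cap in \eqref{eq:floor} is inactive and $\hat v\ge F$. Thus $W_n>0$ and $\phi(\hat v)\le e^{W_n+3/2}\le5R_n$.
\item Suppose $-3/2\le\hat v\le\max\{0,\bar v\}$. Since $\hat v\ge\bar v$, we have $|\hat v|\le|\bar v|$, and so $\phi(\hat v)\le\bar v^2$.
\item Suppose $\hat v>\max\{0,\bar v\}$. Then the floor attains the maximum in \eqref{eq:floor}, so $\hat v\le F$. Hence
\[
\phi(\hat v)\le\min\Big\{(W_n)_++\big(2\kappa\sigma_n^2-\tfrac12\big)_+,\ \frac{2B^2}{\lambda^2}\Big\}\le R_n+\frac{2B^2}{\lambda^2}c_{h,n}.
\]
\end{itemize}
Multiplying by $\lambda$ proves the first claim.

For the second claim, fix $n\ge1$ and let $\beta=\kappa+1/(2\sigma_n^2)\ge1$. Then $W_n=|X_n|-\beta\sigma_n^2$ and $R_n\le e^{\beta W_n}$. Lemma~\ref{lem:hoeffding} gives $\EE e^{\beta|X_n|}\le2e^{\beta^2\sigma_n^2/2}$. Therefore
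\[
\EE R_n\le2e^{-\beta^2\sigma_n^2/2}\le2e^{-\kappa/2}e^{-n\lambda^2/(8B^2)}.
\]
It remains to sum over $n$, using $\sum_{n\ge1}e^{-cn}\le1/c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regress}}
\begin{proof}
Fix $x$, $h$ and a threshold $s$. Write $P=P^s(x,\cdot)$ and $\hat P_t=\hat P_t^s(x,\cdot)$, viewed as functions on $\cA^h$.

\textbf{A good comparator.} We claim that some $\psi^\circ$ satisfies
\begin{equation}\label{eq:comparator}
\log\big(1/\nu_h(\psi^\circ)\big)+T\|\psi^\circ-P\|_\infty\le\Gamma_h.
\end{equation}
Note that $\log(1+J_h)\le A^h$. First suppose $I\le J_h$, and pad the teachers to exactly $I$ with zero weights. Take $J=I$, $v_i=\lfloor Tw_i(x)\rfloor/T$ and $E_i=\{z:r_i(x,z)>s\}$. The resulting function is within $I/T\le A^h/T$ of $P$. Its prior mass is at least $(1+J_h)^{-1}(T+1)^{-I}2^{-IA^h}$. So the left side of \eqref{eq:comparator} is at most $2A^h+I\log(T+1)+IA^h=\Gamma_h$.

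Now suppose $I>J_h$. Then $I>A^h$ or $I>\log(T+1)$, and in both cases $\Gamma_h\ge2A^h+A^h\log(T+1)$. Take $J=0$ and round $P$ down to the grid $\mathcal V$. The error is at most $1/T$ and the prior mass is at least $(1+J_h)^{-1}(T+1)^{-A^h}$. This again gives \eqref{eq:comparator}.

\textbf{Pathwise bound.} Let $o_t=\ind(r_{t,h}>s)$. The map $v\mapsto e^{-(v-o_t)^2/2}$ is concave on $[0,1]$. In each round with $x_t=x$, it follows that
\[
\sum_\psi\nu_{t,h}^{s,x}(\psi)e^{-(\psi(z_{t,h})-o_t)^2/2}\le e^{-(\hat P_t(z_{t,h})-o_t)^2/2}.
\]
The left side is the ratio of consecutive normalizing constants. Multiply over these rounds and keep only the term $\psi^\circ$ in the final normalizer. This gives
\[
\sum_{t:\,x_t=x}(\hat P_t(z_{t,h})-o_t)^2\le\sum_{t:\,x_t=x}(\psi^\circ(z_{t,h})-o_t)^2+2\log\frac1{\nu_h(\psi^\circ)}.
\]
The square loss is $2$-Lipschitz on $[0,1]$. By \eqref{eq:comparator}, the variables
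\[
Y_t:=\ind(x_t=x)\big[(\hat P_t(z_{t,h})-o_t)^2-(P(z_{t,h})-o_t)^2\big]
\]
therefore satisfy $\sum_tY_t\le2\Gamma_h$.

\textbf{Estimation error.} Let $\xi_t^s=\ind(x_t=x)(\hat P_t-P)(z_{t,h})\in[-1,1]$, so that $Y_t=(\xi_t^s)^2+2\xi_t^s(P(z_{t,h})-o_t)$. Given $\cF_t$, $x_t=x$ and $y_t$, the variable $o_t$ is Bernoulli with mean $P(z_{t,h})$. By Lemma~\ref{lem:hoeffding},
\[
\EE[e^{-Y_t}\mid\cF_t,x_t,y_t]\le e^{-(\xi_t^s)^2/2}\le1-(\xi_t^s)^2/3.
\]
Lemma~\ref{lem:super} now gives $\EE\exp\big(\frac13\sum_t\EE_t(\xi_t^s)^2\big)\le e^{2\Gamma_h}$ for every $s$. By \eqref{eq:layer}, \eqref{eq:fbar} and Cauchy--Schwarz,
\[
\frac{Q_{x,h}}{12B^2}\le\frac1{2B}\int_{-B}^B\frac13\sum_t\EE_t(\xi_t^s)^2\,ds.
\]
Applying Jensen's inequality to the exponential of this average over $s$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
\textbf{Curvature.} Hold $\theta_0$ fixed, and regard $\Phi$ in \eqref{eq:expfam} as a function of $(\theta_1,\dots,\theta_d)\in[\frac12-\varepsilon,\frac12+\varepsilon]^d$. Under $\pi^\theta$, group $g$ has probability proportional to $\piref(\text{group }g)\cosh^L(\gamma\theta_g)$. The logarithm of the second factor varies across groups by at most $2\gamma L\varepsilon\le1/8$. So every group keeps at least a fraction $e^{-1/8}$ of its reference probability. Given group $g$, each $\chi(a_h)$ with $h\ge h_0$ has mean $\tanh(\gamma\theta_g)\ge\tanh(3/16)\ge1/6$.

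Take $v\in\mathbb R^d$ and set $v_0=0$. Conditioning on the group gives
\[
v^\top\nabla^2\Phi(\theta)v=\Var_{\pi^\theta}\Big(\gamma v_{g(y)}\sum_{h\ge h_0}\chi(a_h)\Big)\ge\Var_{\pi^\theta}\big(\gamma Lv_{g(y)}\tanh(\gamma\theta_{g(y)})\big).
\]
By Cauchy--Schwarz, a variable $X$ that vanishes on an event $E$ satisfies $\Var X\ge\PP(E)\,\EE X^2$. Take $E$ to be group $0$ and use \eqref{eq:mass} to get
\[
v^\top\nabla^2\Phi(\theta)v\ge\frac{e^{-1/4}}{8d}\cdot\frac{\gamma^2L^2}{36}\|v\|^2\ge\alpha\|v\|^2,\qquad\alpha:=\frac{B^2L^2}{1500d}.
\]

\textbf{From regret to estimation.} Draw $b$ uniformly, and let $\hat\theta_t=\EE_t\theta$ be the posterior mean. The function $\theta\mapsto\KL(\pi\|\pi^\theta)-\Phi(\theta)$ is affine for every $\pi$. So at each active context,
\[
\EE_t\KL\big(\pi_t(\cdot|x)\|\pi^{\theta_x}\big)=\KL\big(\pi_t(\cdot|x)\|\pi^{\hat\theta_{t,x}}\big)+\EE_t\Phi(\theta_x)-\Phi(\hat\theta_{t,x})\ge\frac\alpha2\EE_t\|\theta_x-\hat\theta_{t,x}\|^2.
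\]
Viewing $\theta$ as a vector with $n:=S'd$ coordinates, we conclude that
\begin{equation}\label{eq:bayes}
\EE[\Reg(T)]\ge\frac{p\alpha}2\sum_{t=1}^T\EE\|\theta-\hat\theta_t\|^2.
\end{equation}

\textbf{One scale.} We apply Assouad's method \citep{tsybakov} to a single digit. Let $t_0:=n/(16M\varepsilon^2)$. Fix $k\in[K]$ and $t\le4^kt_0$, and put $\eta=\varepsilon2^{-k}$. Let $\PP_b$ be the law of the history before round $t$. For a coordinate $j=(x,g)$, let $b^j$ be $b$ with the digit $b_{j,k}$ flipped. This moves $\theta_j$ by $2\eta$ and changes no other coordinate.

Two sign distributions with means $a,a'\in[3/8,5/8]$ have KL divergence at most their $\chi^2$ divergence, which is $(a-a')^2/(1-a'^2)\le2(a-a')^2$. By the chain rule and data processing, $\KL(\PP_b\|\PP_{b^j})$ is at most $8\eta^2$ times the expected number of requests to coordinate $j$ under $b$. Its average over $j$ and $b$ is thus at most $8\eta^2Mt/n\le1/2$. By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}(\PP_b,\PP_{b^j})$ is at most $1/2$ on average.

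The squared distances from any number to two points $2\eta$ apart sum to at least $2\eta^2$. So the mean squared error of $\hat\theta_{t,j}$, averaged over $b$ and $b^j$, is at least $\eta^2(1-\mathrm{TV}(\PP_b,\PP_{b^j}))$. Averaging over $b$ and summing over $j$ gives
\[
\EE\|\theta-\hat\theta_t\|^2\ge n\varepsilon^24^{-k}/2\qquad\text{for }t\le4^kt_0.
\]

\textbf{Summing over scales.} We have $t_0=4\lceil B\rceil^2L^2d^2\,n/M$. Since $1\le n/M\le SA^{2H}$, $L\le A^H$, $d\le A^H$ and $S\ge2$,
\[
1\le t_0\le16B^2SA^{6H}\le(BSA^H)^6\le\sqrt T.
\]
The interval $(4^{k-1}t_0,4^kt_0]$ contains at least $4^kt_0/2$ integers. When it lies in $[1,T]$, it contributes at least $n\varepsilon^2t_0/4=n^2/(64M)$ to the sum in \eqref{eq:bayes}. This holds for every $k\le\min\{K,\lfloor\log_4\sqrt T\rfloor\}$. Hence
\[
\EE[\Reg(T)]\gtrsim\frac{p\alpha n^2}M\min\{K,\log T\}\asymp\frac{pS'}M\,B^2S'dL^2\min\{K,\log T\}.
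\]
Some value of $b$ has expected regret at least this average.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mab}}
\begin{proof}
The regret in round $t$ is $\eta^{-1}\KL(\pi_t\|\pi^*)$ with $\pi^*\propto\piref\,e^{\eta r}$. By Lemma~\ref{lem:reduce} with $H=1$, it is at most $\eta^{-1}\EE_t\phi(\eta(\hat r_t-r)(a_t))$. Let $V_{a,n}$ be $\eta$ times the error of the index of arm $a$ computed from the first $n$ rewards of its stream. Since $\phi\ge0$, the expected regret is at most $\eta^{-1}\sum_a\sum_{n=0}^{T-1}\EE\phi(V_{a,n})$.

For $n=0$ we have $V_{a,0}\in[0,\eta]$, so $\phi(V_{a,0})\le\eta^2/2$. For $n\ge1$, sub-Gaussianity gives $\EE e^{-V_{a,n}}\le1$, so $\EE\phi(V_{a,n})\le\EE V_{a,n}=\eta^2/(2n)$. Summing over $n$ and $a$ proves the claim.
\end{proof}

\section{Auxiliary Lemmas}
\begin{lemma}[Hoeffding's lemma; see \citealp{cbl}]\label{lem:hoeffding}
If $X\in[a,b]$ almost surely, then $\log\EE e^{\beta(X-\EE X)}\le\beta^2(b-a)^2/8$ for every real $\beta$.
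\end{lemma}

\begin{lemma}\label{lem:super}
For $t\in[T]$, let $Y_t$ be $\cF_{t+1}$-measurable and let $a_t$ be $\cF_t$-measurable, both bounded. Suppose $\EE_te^{-Y_t}\le1-a_t$ and $\sum_tY_t\le c$ almost surely. Then $\EE\exp(\sum_ta_t)\le e^c$.
\end{lemma}
\begin{proof}
Since $1-a_t\le e^{-a_t}$, the process $\exp(\sum_{\tau\le t}(a_\tau-Y_\tau))$ is a supermartingale started at one. Its final value is at least $e^{-c}\exp(\sum_ta_t)$.
\end{proof}

\end{document}
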